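# Sharp adaptive prediction on all ordered classes in linear regression with infinitely many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in the linear model with infinitely many independent sub-Gaussian regressors. Goldenshluger and Tsybakov (2001) gave a predictor that attains the exact asymptotic minimax risk on ellipsoids of smoothness above 1/2. We give one that does so on every infinite-dimensional compact class that is closed under shrinking coefficients and moving them to earlier positions. For Gaussian regressors compactness is not needed: for every $\eta>0$, the risk is at most $1+\eta$ times the minimax risk plus $O(1/n)$, uniformly over all such classes in a ball of $\ell_2$. This includes the range where consistent prediction is impossible and the Gaussian sequence model no longer describes the risk.

## 1. Introduction

Let a response $y$ depend on a sequence $x=(x_1,x_2,\dots)$ of independent standardized regressors through

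$$y=\langle x,\theta\rangle+\varepsilon,\qquad \langle x,\theta\rangle=\sum_{k\ge1}\theta_kx_k. \tag{1}$$

Here $\theta\in\ell_2$ is unknown and $\varepsilon$ is a centered noise of variance $\sigma^2$. Let $(x(t),y(t))$, $t\ge1$, be independent copies of $(x,y)$, and let $\mathcal U_t$ denote the first $t$ of them. A predictor $\hat y$ of $y(n+1)$ is a function of $\mathcal U_n$ and $x(n+1)$. We look for a single predictor that attains the minimax risk, constant included, on as many classes of sequences as possible.

Shibata (1981) and Breiman and Freedman (1983) analyzed least squares on a data-driven number of leading regressors. Goldenshluger and Tsybakov (2003) showed that the minimax risk on ellipsoids $\{\sum a_k^2\theta_k^2\le R^2\}$ is given by the formula of Pinsker (1980). Goldenshluger and Tsybakov (2001), hereafter GT, attained this risk adaptively by a blockwise Stein rule when $a_k\asymp k^\beta$ with $\beta>1/2$. Their method fits about $\sqrt n/\ln n$ coefficients and mimics a linear filter.

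Sharp results beyond ellipsoids have since been obtained for particular families. In the Gaussian sequence model, Zhang (2005) adapts exactly on Besov balls, and Jiang and Zhang (2009) on strong and weak $\ell_p$ balls. In model (1) with Gaussian regressors, Dicker (2016) treats spheres of dimension proportional to $n$. Su and Candès (2016) and Guo, Ghosh, Weng and Maleki (2024) find the constant for sparse vectors, in probability and in expectation respectively. For general symmetric norm balls, Neykov (2026) obtains nearly optimal rates.

We replace these families by one qualitative condition: the class is stable under shrinking coefficients and moving them forward. No convexity or rate of decay is required. Under the assumptions of GT on the regressors and the noise, our predictor is sharp whenever the minimax risk tends to zero more slowly than $1/n$. For Gaussian regressors it remains sharp when the risk does not tend to zero. In that range the sequence model gives the wrong constant already for spheres (Dicker 2016). We compare our risk with the minimax risk without computing either, by showing that $o(n)$ additional observations or units of information do not change the latter to first order.

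Several ingredients are borrowed. Weakly geometric blocks are used as in GT. Separable and permutation oracles go back to Robbins (1951), and our treatment of one block follows the minimax Bayes approach of Donoho and Johnstone (1994b) and Zhang (2005). Regression of one replicate on another appears in Ignatiadis, Saha, Sun and Muralidharan (2023), correction of a pilot by its residuals in Zhang and Zhang (2014), and weighted subset selection in Birgé and Massart (2001). Averaging Bayes predictors over the sample size is as in Yang and Barron (1999). Our use of mutual information is related to Reeves and Pfister (2019) and Han and Niles-Weed (2024).

Section 2 describes the predictor and states the theorems. Section 3 presents the lemmas on which they rest, and Section 4 gives the proofs. The arguments concerning a single block or coordinate are in the Appendix.

## 2. Adaptive prediction method

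We build several estimators of $\theta$ from the first $N=n-\lceil n^{3/4}\rceil$ observations and choose among them with the rest. Throughout, $n$ is large enough for the definitions to make sense, and ties are broken in a fixed order. We write $\theta_S$ for the restriction of $\theta$ to $S$, extended by zeros when necessary.

*Blocks.* Level $j\ge0$ is the set $\{2^j,\dots,2^{j+1}-1\}$. With $\kappa=\lceil (j+1)^{1/10}\rceil$, its blocks are the nonempty sets

$$\{k:\ 2^{j+i/\kappa}\le k<2^{j+(i+1)/\kappa}\},\qquad 0\le i<\kappa .$$

For a block $B$, the letters $j$, $\kappa$ and $m=|B|$ always have this meaning. As $j\to\infty$ we have $\log_2m\sim j\sim\kappa^{10}$, and the ratio of the sizes of consecutive blocks tends to 1. Also $\sum_B\kappa^{-13}<\infty$.

*The block rule.* Suppose we are given $A\subset B$ and numbers $u_k,v_k$, $k\in A$. Put $\lambda=\kappa^6$ and cut $[-\lambda,\lambda)$ into $2\kappa^7$ intervals of length $1/\kappa$. The indices $k\in A$ whose $u_k$ fall in the same interval form a *cell* $\Gamma$. Let $\bar v_\Gamma$ be the mean of the $v_k$ over $\Gamma$, and set

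$$\hat\mu_k=\begin{cases}0,&k\notin A,\\ u_k,&k\in A,\ u_k\notin[-\lambda,\lambda),\\ \operatorname{sgn}(\bar v_\Gamma)\,(|\bar v_\Gamma|-\kappa|\Gamma|^{-1/2})_+,&k\in\Gamma .\end{cases} \tag{2}$$

*The blockwise candidates.* Let $\alpha\in\{1/i:4\le i\le\lceil\ln n\rceil\}$, and let $\alpha_0$ be the smallest of these values. Put $n_0=\lceil\alpha n\rceil$ and $z_k=n_0^{-1}\sum_{t\le n_0}x_k(t)y(t)$. A finite set $S=\{k_1<\dots<k_s\}$ has weight

$$w(S)=2\sum_{i=1}^s\ln\{2(k_i-k_{i-1})\},\qquad k_0=0 .$$

Let $\hat S$ maximize $\|z_S\|$ subject to $w(S)\le\alpha^2n$. The pilot is $\tilde\theta=z_{\hat S}$, with residuals $e(t)=y(t)-\langle x(t),\tilde\theta\rangle$.

For a block $B$ with $j<n$, split $\{n_0+1,\dots,N\}$ into its last $\lceil n/(4\kappa)\rceil$ elements $T_2$ and the remainder $T_1$. Let

$$Q_k=\sum_{t\in T_1}x_k^2(t),\qquad A=\{k\in B:Q_k\ge(1-1/\ln n)|T_1|\},$$

$$u_k=\sqrt n\Big(\tilde\theta_k+\frac1{Q_k}\sum_{t\in T_1}x_k(t)e(t)\Big),\qquad v_k=\sqrt n\Big(\tilde\theta_k+\frac1{|T_2|}\sum_{t\in T_2}x_k(t)e(t)\Big).$$

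Estimate $\theta_B$ by $\hat\mu/\sqrt n$, and estimate the levels $j\ge n$ by zero. The projection of the result onto the ball of radius $\ln n$ is $\hat\theta^\alpha$.

*The Bayes candidate.* Call a level *near* if $j\le n^{1/4}$ and *remote* otherwise. Put $\tau_j=2^{-n^{1/4}}$ for near levels and $\tau_j=\{j/(n\ln n)\}^{1/2}$ for remote ones. Let $\mathcal V$ be the finite set of sequences of norm at most $\ln n$ in which the modulus of each nonzero coordinate of level $j$ is at least $\tau_j$ and is an integer power of $1+\ln^{-3}n$. Let $G$ be the compact group of permutations within blocks and sign changes at remote levels.

The prior $\Pi$ picks a $G$-orbit in $\mathcal V$ uniformly, and then a point of that orbit uniformly. Independently, it picks the noise variance uniformly from $\{i/n:1\le i\le n\ln n\}$. Let $\theta^\Pi_t$ be the posterior mean of the coefficients given $\mathcal U_t$ under Gaussian noise. Put

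$$\hat\theta^\Pi=\frac1{N-n'}\sum_{t=n'}^{N-1}\theta_t^\Pi,\qquad n'=N-\lceil n/\ln n\rceil .$$

*Selection.* Compute the mean squared residual of each candidate on the last $n-N$ observations, and add $2n^{-1/4}$ for all candidates except $\hat\theta^{\alpha_0}$. Let $\hat\theta^*$ be the candidate with the smallest result. The predictor is

$$\hat y^*=\langle x(n+1),\hat\theta^*\rangle .$$

It uses no knowledge of $\sigma$, of the law of the regressors, or of a class containing $\theta$.

We now define the classes. Consider pairs $\theta,\theta'$ for which there is an injection $\psi$ from the support of $\theta'$ into $\mathbb N$ with $|\theta'_k|\le|\theta_{\psi(k)}|$.

- A class $\Theta$ is **ordered** if $\theta\in\Theta$ implies $\theta'\in\Theta$ whenever $\psi(k)\ge k$ for all $k$.
- It is **level-symmetric** if this implication holds whenever $\psi(k)$ lies in the level of $k$ for all $k$.

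A nonempty class of either kind is called **regular**.

For example, $\{\sum_k\Psi_k(|\theta_k|)\le1\}$ is ordered if $\Psi_k(0)=0$ and $\Psi_k(s)\in[0,\infty]$ is nondecreasing in $k$ and $s$. This covers ellipsoids and $\ell_p$ bodies with nondecreasing weights, and hyperrectangles with nonincreasing sides. Sparse vectors, weak $\ell_p$ balls and symmetric norm balls in $\mathbb R^d$ also form ordered classes. Besov bodies are level-symmetric. Intersection with a centered ball of $\ell_2$ preserves regularity.

Write

$$\mathcal R[\hat y;\Theta]=\sup_{\theta\in\Theta}\mathbb E\{\hat y-y(n+1)\}^2-\sigma^2,\qquad \mathcal R_n^*(\Theta)=\inf_{\hat y}\mathcal R[\hat y;\Theta].$$

The following assumptions are equivalent to Assumptions 1 and 2 of GT.

**Assumption 1.** The $x_k$ are independent, $\mathbb Ex_k=0$, $\mathbb Ex_k^2=1$, and $\mathbb Ee^{sx_k}\le e^{Ks^2/2}$ for all real $s$.

**Assumption 2.** The noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and is independent of $x$.

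The predictor $\langle x(n+1),\hat\theta\rangle$ has excess risk $\mathbb E\|\hat\theta-\theta\|^2$. Conversely, by Bessel's inequality, no $\hat y$ does better than the predictor with coefficients $\hat\theta_k=\mathbb E[\hat y\,x_k(n+1)\mid\mathcal U_n]$. Thus $\mathcal R_n^*$ is also the minimax risk for estimating $\theta$.

To describe its value, let $\operatorname{mm}(\xi)=\inf_g\mathbb E\{g(\xi+Z)-\xi\}^2$, where $Z\sim\mathcal N(0,1)$ is independent of $\xi$. For $\mu\in\mathbb R^m$ put

$$b(\mu)=m\sup\operatorname{mm}(\xi),$$

the supremum being over pairs $(\xi,J)$ with $J$ uniform on $\{1,\dots,m\}$ and $|\xi|\le|\mu_J|$. Finally, let

$$r_n(\theta)=\frac{\sigma^2}n\sum_Bb(\sqrt n\,\theta_B/\sigma),\qquad r_n(\Theta)=\sup_{\theta\in\Theta}r_n(\theta).$$

From now on Assumptions 1 and 2 hold, and **all classes and coefficient sequences lie in the ball $\|\theta\|\le L$**. Positive constants $c,C$ depend only on $L,\sigma,K$. Constants $C_\eta$ may also depend on $\eta\in(0,1/10)$.

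**Theorem 1.** *For $n\ge C_\eta$ and every regular $\Theta$,*

$$\mathcal R_n^*(\Theta)\ge(1-\eta)r_n(\Theta)-C_\eta/n .$$

The main result is the following.

**Theorem 2.** *For every $\eta$ there is $\delta=\delta(\eta,L,\sigma,K)>0$ such that, for $n\ge C_\eta$, the inequality*

$$\mathcal R[\hat y^*;\Theta]\le(1+\eta)\,\mathcal R_n^*(\Theta)+C_\eta/n \tag{3}$$

*holds for every regular $\Theta$ in each of the following cases:*

(a) *$\mathcal R_n^*(\Theta)\le\delta$;*

(b) *the regressors are Gaussian;*

(c) *the regressors are identically distributed, and $\theta_k=0$ for all $\theta\in\Theta$ and $k>2^{n^{1/4}}$.*

When the risk tends to zero it can be identified. Let $\mathcal R_n^{\rm seq}(\Theta)$ be the minimax risk for estimating $\theta$ from independent observations $\mathcal N(\theta_k,\sigma^2/n)$, $k\geq 1$.

**Theorem 3.** *Let $\Theta_n$ be regular. Suppose that one of the sequences $r_n(\Theta_n)$, $\mathcal R_n^*(\Theta_n)$, $\mathcal R_n^{\rm seq}(\Theta_n)$ tends to zero while $n$ times it tends to infinity. Then*

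$$\mathcal R[\hat y^*;\Theta_n]\sim\mathcal R_n^*(\Theta_n)\sim r_n(\Theta_n)\sim\mathcal R_n^{\rm seq}(\Theta_n).$$

*The hypothesis holds if $\Theta_n=\Theta$ is compact and is not supported on finitely many coordinates.*

On an ellipsoid, $\mathcal R_n^{\rm seq}$ is at most the minimax linear risk, which is Pinsker's value. Hence Theorem 2 of GT holds with $\hat y^*$ for every nondecreasing positive sequence $a_k\to\infty$. The equivalences in Theorem 3 are uniform over ellipsoids lying between two fixed ones. So the uniform bound in Theorem 3 of GT, for $a_{\min}k^{\beta_0}\le a_k\le a_{\max}k^{\beta_1}$, holds for all $0<\beta_0\le\beta_1$, without their condition $\beta_0>2\beta_1/(2\beta_1+1)$. The known sequence model constants for compact Besov bodies and hyperrectangles carry over in the same way.

**Remark 1.** No predictor satisfies (3) with remainder $o(1/n)$. The class $\{0\}$ would force $n\mathbb E_0\|\hat\theta\|^2\to0$. By contiguity, the risk at $(2\sigma/\sqrt n,0,\dots)$ would then be at least $(4+o(1))\sigma^2/n$. But the ordered class generated by this point has minimax risk at most $(1+o(1))\sigma^2/n$.

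**Remark 2.** When the minimax risk stays away from zero, we give no formula for it, and we prove (3) only in cases (b) and (c). The predictor uses finitely many regressors, but it is not a polynomial-time algorithm.

## 3. The main tools

### 3.1. The risk of one block

Clearly $b(\mu)\le\min(m,\|\mu\|^2)$, and $b$ is nondecreasing in each $|\mu_k|$. We need three further bounds.

**Lemma 1.** *Let $\mu\in\mathbb R^m$ and $H(\mu)=\sum_k\min(\mu_k^2,2\ln m)$.*

(i) *$b(\mu)\ge(1-m^{-1/2}\ln m)\min(\|\mu\|^2,\tfrac12\ln m)$.*

(ii) *Some set $S$, of size $s\ge0$, satisfies $\tfrac1{10}s\ln(em/s)+\|\mu_{S^c}\|^2\le2b(\mu)$. The first term is zero if $s=0$.*

(iii) *$b(\mu)\le(1+1/\ln m)H(\mu)$ if $m\ge2$.*

The next lemma realizes $b(\mu)$ as a Bayes risk in slightly fewer than $m$ coordinates. The columns of the design need not be nearly orthogonal.

**Lemma 2.** *Let $m\ge C_\eta$, $m'=\lfloor(1-\eta)m\rfloor$ and $\mu\in\mathbb R^m$. There is a random $\nu\in\mathbb R^{m'}$, whose nonzero coordinates are bounded in modulus by distinct coordinates of $\mu$, with the following property. Let $Y=D\nu+\mathbf Z$, where $D,\nu,\mathbf Z$ are independent, $\mathbf Z$ is standard Gaussian, and each column of $D$ satisfies $\mathbb P(\|D_k\|>1)\le\eta$. Then every estimator based on $(Y,D)$ satisfies*

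$$\mathbb E\|\hat\nu-\nu\|^2\ge(1-C\eta)b(\mu).$$

### 3.2. An oracle inequality under marginal domination

A block may have far more than $n$ coordinates, and then the $u_k$ are strongly dependent. The rule (2) needs only a bound on their marginal densities.

**Lemma 3.** *Let $\mu\in\mathbb R^B$ and $\gamma=(1-\eta)(1-1/(2\kappa))$. Suppose that $v$ is independent of $(u,A)$ and that, for all $k\in B$ and all unit vectors $a$,*

$$\mathbb P(k\in A,\ u_k-\mu_k\in dz)\le\frac{e^{-\gamma z^2/(2\sigma^2)}}{\sigma\sqrt{2\pi}}\,dz,\qquad \mathbb P(k\notin A)\le p, \tag{4}$$

$$\mathbb E\langle v-\mu,a\rangle^{44}\le C\kappa^{22}. \tag{5}$$

*Then*

$$\mathbb E\|\hat\mu-\mu\|^2\le(1+C\eta)\sigma^2b(\mu/\sigma)+p\|\mu\|^2+C_\eta\kappa^{-13}.$$

Lemmas 1–3 are proved in the Appendix. They lead to the following bound in model (1).

**Lemma 4.** *There is $\alpha_1=\alpha_1(\eta,L,\sigma,K)>0$ such that, if $n\ge C_\eta$, $\alpha_0\le\alpha\le\alpha_1$ and $r_n(\theta)\le\alpha^3$, then*

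$$\mathbb E\|\hat\theta^\alpha-\theta\|^2\le(1+C\eta)r_n(\theta)+C_\eta/n .$$

### 3.3. The orbit oracle

Let $\vartheta=g\theta$, with $g$ uniform on $G$. Denote by $M_t(\theta)$ the Bayes risk for estimating $\vartheta$ from $t$ observations of model (1) with coefficients $\vartheta$.

**Lemma 5.** *In cases (b) and (c) of Theorem 2, for $n\geq C$ and $\theta\in\Theta$,*

$$\mathbb E\|\hat\theta^\Pi-\theta\|^2\le M_{n'}(\theta)+C(\ln n)^{-1/2}.$$

### 3.4. Comparison of the orbit oracle with the minimax risk

Two obstacles remain. The orbit of $\theta$ need not lie in $\Theta$. Moreover, Bayes risks in regression can drop abruptly between $n'$ and $n$ observations (Reeves, Xu and Zadik 2019). Both are overcome by a small change of the noise level, which a regular class absorbs by shrinking.

**Lemma 6.** *If the regressors are identically distributed, then*

$$M_{n'}(\theta)\le\mathcal R_n^*(\Theta)+o(1),$$

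*uniformly over regular $\Theta$, over $\theta\in\Theta$ and over the law of the regressors.*

## 4. Proofs

**Proof of Lemma 4.**

*Step 1: the pilot.* We have $\sum_Se^{-w(S)}=\sum_{s\ge0}(\pi^2/24)^s<2$ and $w(S)\ge|S|$. So there are at most $2e^{\alpha^2n}$ admissible sets, and the unit sphere of each $\mathbb R^S$ has a $1/2$-net with at most $5^{\alpha^2n}$ points. For a unit vector $a$, the variable $\langle z-\theta,a\rangle$ is a mean of $n_0$ independent centered variables of bounded subexponential norm. By Bernstein's inequality and a union bound, with probability at least $1-4e^{-\alpha^2n}$ we have $\|z_S-\theta_S\|\le C\sqrt\alpha$ for all admissible $S$. On this event every admissible $S$ satisfies $\|\theta_{\hat S}\|\ge\|\theta_S\|-C\sqrt\alpha$. Hence $\Delta=\theta-\tilde\theta$ obeys

$$\|\Delta\|^2\le\|\theta_{S^c}\|^2+C\sqrt\alpha .$$

Take for $S$ the union of the sets given by Lemma 1(ii) for the vectors $\sqrt n\,\theta_B/\sigma$. Then $\|\theta_{S^c}\|^2\le2r_n(\theta)$. In a block contributing $s\ge1$ indices, the first gap is at most $2^{j+1}\le Cm^2$, and the other gaps add up to at most $m$. By concavity of the logarithm, this block contributes at most $Cs\ln(em/s)$ to $w(S)$. Thus $w(S)\le Cnr_n(\theta)\le\alpha^2n$ if $\alpha_1$ is small, and

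$$\|\Delta\|^2\le C\sqrt\alpha . \tag{6}$$

The loss never exceeds $4\ln^2n$, so the exceptional event contributes $O(1/n)$ to the risk. We now condition on a pilot sample satisfying (6).

*Step 2: the hypotheses of Lemma 3.* Let $\mu=\sqrt n\,\theta_B$. Given $(x_k(t))_{t\in T_1}$, with $k\in A$,

$$u_k-\mu_k=\sqrt{n/Q_k}\,(\sigma Z+\zeta),\qquad \zeta=Q_k^{-1/2}\sum_{t\in T_1}x_k(t)\sum_{l\ne k}\Delta_lx_l(t).$$

Here $Z\sim\mathcal N(0,1)$ is independent of $\zeta$, and $\mathbb Ee^{s\zeta}\le e^{K\|\Delta\|^2s^2/2}$. If $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density, the density of $\sigma Z+\zeta$ is

$$\mathbb E\varphi_\sigma(z-\zeta)\le\varphi_\sigma(z)\,\mathbb Ee^{z\zeta/\sigma^2}\le\frac1{\sigma\sqrt{2\pi}}\exp\Big\{-\frac{z^2}{2\sigma^2}\Big(1-\frac{K\|\Delta\|^2}{\sigma^2}\Big)\Big\}.$$

We have $|T_1|/n\ge1-\alpha-1/(4\kappa)-o(1)$. Therefore $(Q_k/n)(1-K\|\Delta\|^2/\sigma^2)\ge\gamma$ on $\{k\in A\}$, for small $\alpha_1$ and large $n$. The rescaling multiplies the density by $\sqrt{Q_k/n}$, whose expectation is at most 1. This proves (4), where Bernstein's inequality gives $p=\exp(-cn/\ln^2n)$.

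The vector $v$ uses only $T_2$, and

$$\langle v-\mu,a\rangle=\frac{\sqrt n}{|T_2|}\sum_{t\in T_2}\{\langle x(t),a\rangle e(t)-\langle a,\Delta\rangle\}.$$

The summands are independent and centered, with bounded moments of order 44. The Marcinkiewicz–Zygmund inequality gives (5).

*Step 3: summation.* For a block with $j\ge n$ we have $\ln m\ge n/2$, and Lemma 1(i) gives $\min(\|\theta_B\|^2,\sigma^2/4)\le2\alpha^3$. For small $\alpha_1$ this forces $\|\theta_B\|^2<\sigma^2/4$. The same lemma then yields

$$\|\theta_B\|^2\le(1+\eta)\sigma^2n^{-1}b(\sqrt n\,\theta_B/\sigma).$$

Apply Lemma 3 to the other blocks and sum. The final projection can only decrease the loss. □

**Proof of Lemma 5.**

*Step 1: counting orbits.* There are $O(n^{11/40})$ near blocks. In each of them $O(n^{1/4}\ln^3n)$ values are allowed, each with multiplicity at most $2^{n^{1/4}}$. An element of $\mathcal V$ has at most $n^{3/4}\ln^3n$ nonzero remote coordinates, each with at most $n^2$ choices of block and modulus. Hence the logarithm of the number of orbits is $O(n^{4/5})$.

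*Step 2: a Kullback–Leibler bound.* Let $P$ be the law of $\mathcal U_N$ when the coefficients are $\vartheta=g\theta$, and let $P_\Pi$ be its law under $\Pi$. We claim that

$$\mathrm{KL}(P\|P_\Pi)\le Cn\ln^{-6}n . \tag{7}$$

Write $\theta=\theta'+\theta''$, where $\theta''$ consists of the remote coordinates of modulus below $2\tau_j$. Obtain $\bar\theta\in\mathcal V$ from $\theta'$ by deleting the coordinates below $2\tau_j$ and rounding the other moduli down. Then $\|\theta'-\bar\theta\|^2\le C\ln^{-6}n$. Let $\sigma_1^2=\sigma^2+\|\theta''\|^2$, and let $s^2$ be a point of the variance grid in $[\sigma_1^2,\sigma_1^2+1/n]$.

Condition on $g\theta'$, which determines $g\bar\theta$. Let $P_1$ be the conditional law of the data. Let $P_2$ and $P_3$ be the laws with coefficients and noise variance $(g\theta',\sigma_1^2)$ and $(g\bar\theta,s^2)$. Step 1 and the joint convexity of the divergence give

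$$\mathrm{KL}(P\|P_\Pi)\le Cn^{4/5}+\mathbb E\,\mathrm{KL}(P_1\|P_3).$$

Since $\theta''$ and $\theta'-\bar\theta$ have disjoint supports,

$$\mathrm{KL}(P_1\|P_3)-\mathrm{KL}(P_1\|P_2)=\frac N2\Big(\ln\frac{s^2}{\sigma_1^2}-1+\frac{\sigma_1^2+\|\theta'-\bar\theta\|^2}{s^2}\Big)\le Cn\ln^{-6}n .$$

In case (c) we have $P_1=P_2$, and (7) follows.

In case (b), let $\omega,\omega'$ be conditionally independent copies of $g\theta''$. For one observation, Mehler's formula expands the likelihood ratio corresponding to $\omega$, relative to $P_2$, as

$$\sum_{i\ge0}\Big(\frac{\|\omega\|}{\sigma_1}\Big)^ih_i\Big(\frac{y-\langle x,g\theta'\rangle}{\sigma_1}\Big)h_i\Big(\frac{\langle x,\omega\rangle}{\|\omega\|}\Big),$$

where the $h_i$ are the orthonormal Hermite polynomials and we may assume $\omega\neq0$. With $a=n/\sigma^2$, it follows that

$$e^{\mathrm{KL}(P_1\|P_2)}\le\int\Big(\frac{dP_1}{dP_2}\Big)^2dP_2=\mathbb E\Big(1-\frac{\langle\omega,\omega'\rangle}{\sigma_1^2}\Big)^{-N}\le\mathbb Ee^{a|\langle\omega,\omega'\rangle|}\le2\,\mathbb Ee^{a\langle\omega,\omega'\rangle}.$$

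The last expectation factorizes over remote blocks. In such a block, $\omega$ is a randomly signed and permuted list $c_1,\dots,c_{m_0}$ on the $m_0\ge m/2$ positions where $g\theta'$ vanishes. For a uniformly permuted list, the expectation of a product of nonnegative increasing functions of distinct entries is at most the product of their expectations (negative association; Joag-Dev and Proschan 1983). Apply this to the moduli $|c_k|$. The factor of the block is

$$\mathbb E\prod_k\cosh(ac_kc_{\pi(k)})\le\prod_k\frac1{m_0}\sum_l\cosh(ac_kc_l)\le\exp\Big\{\frac{a^2\|\theta_B\|^4e^{4a\tau_j^2}}{m}\Big\},$$

where we used $\cosh z\le1+z^2e^{|z|}/2$. For large $n$ we have $e^{4a\tau_j^2}\le\sqrt m$ and $\sqrt m\ge a^2L^4$ in every remote block. So the product of the factors is at most $e$, which proves (7).

*Step 3: from divergence to risk.* Let $p_t$ and $q_t$ be the densities of $y(t+1)$ given $\mathcal U_t$ and $x(t+1)$, under $P$ and $P_\Pi$. Their means are $\langle x(t+1),\vartheta_t\rangle$ and $\langle x(t+1),\theta_t^\Pi\rangle$, where $\vartheta_t=\mathbb E[\vartheta\mid\mathcal U_t]$. The Cauchy–Schwarz inequality and Pinsker's inequality give, under $P$,

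$$\mathbb E\|\vartheta_t-\theta_t^\Pi\|^2\le\mathbb E\Big[\|p_t-q_t\|_1\int y^2(p_t+q_t)\,dy\Big]\le C\ln^2n\,\{\mathbb E\,\mathrm{KL}(p_t\|q_t)\}^{1/2}.$$

By the chain rule and (7), the average of $\mathbb E\,\mathrm{KL}(p_t\|q_t)$ over $n'\le t<N$ is at most $C\ln^{-5}n$. Also

$$\mathbb E\|\theta_t^\Pi-\vartheta\|^2=M_t(\theta)+\mathbb E\|\vartheta_t-\theta_t^\Pi\|^2,\qquad M_t(\theta)\le M_{n'}(\theta).$$

By convexity, the asserted bound holds for the risk of $\hat\theta^\Pi$ averaged over the orbit of $\theta$.

This risk is constant on the orbit. Indeed, $\Pi$ is $G$-invariant, and in case (b) so is the law of $x$. In case (c) the orbit is generated by permutations alone, and these preserve the law of $x$. □

**Proof of Lemma 6.** By scaling assume $\sigma=1$. Fix $0<\rho<1/2$.

*Step 1: moving the orbit into $\Theta$.* Write $\vartheta=\vartheta^h+\vartheta^\circ+\vartheta^d$ as follows. The head $\vartheta^h$ is the restriction to the levels with $2^{j+1}\le\sqrt n$. In each later block $B$, with predecessor $B^-$, the first $\min(|B|,|B^-|)$ coordinates go to $\vartheta^\circ$ and the others to $\vartheta^d$. The entropy of $\vartheta^h$ is at most $\sqrt n\ln n$. Since consecutive block sizes have ratio tending to 1, exchangeability gives $\mathbb E\|\vartheta^d\|^2=o(1)$.

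If $\Theta$ is level-symmetric, then $\vartheta^\circ\in\Theta$. If it is ordered, moving the retained coordinates of each $B$ into $B^-$ sends $\vartheta^\circ$ into $\Theta$. This is a fixed relabelling of identically distributed regressors, so it preserves Bayes risks. Moreover, $\Theta/\sqrt w\subset\Theta$ for $w\ge1$. In both cases we conclude:

$$\text{the Bayes risk for }\vartheta^\circ\text{, from }n\text{ observations with noise variance }w\ge1,\text{ is at most }w\,\mathcal R_n^*(\Theta). \tag{8}$$

*Step 2: side information.* Let $X=(x(1),\dots,x(n+1))$, and let $Z_t,Z'_t$ be independent standard normal variables. For $t\le n'+1$ put

$$f_t=\langle x(t),\vartheta\rangle,\qquad Y_t(s)=\sqrt s\,f_t+Z_t,\qquad V_t=\langle x(t),\vartheta^d\rangle+\sqrt\rho\,Z'_t .$$

For $n'+1<t\le n+1$ put $V_t=\langle x(t),\vartheta^\circ\rangle+Z'_t$. Let $W=(\vartheta^h,V)$. Its conditional mutual information with $\vartheta$ satisfies

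$$I(\vartheta;W\mid X)\le\sqrt n\ln n+\frac{(n+1)\mathbb E\|\vartheta^d\|^2}{2\rho}+\frac{(n-n')L^2}2=o(n).$$

We use the identity of Guo, Shamai and Verdú (2005): for a square integrable random vector $f$ and $Y(s)=\sqrt sf+Z$ with independent standard Gaussian $Z$,

$$I(f;Y(1))=\frac12\int_0^1\mathbb E\|f-\mathbb E[f\mid Y(s)]\|^2ds .$$

Apply it conditionally on $X$ and conditionally on $(X,W)$, and subtract. This gives

$$\frac12\int_0^1\sum_{t\le n'+1}\mathbb E\big(\mathbb E[f_t\mid X,Y(s),W]-\mathbb E[f_t\mid X,Y(s)]\big)^2ds=I(W;Y(1)\mid X).$$

The right side is at most $I(\vartheta;W\mid X)=o(n)$. Hence there are $s\in[1-\rho,1]$ and $t\le n'+1$ for which the summand is $o(1)$. Fix them, and let $Y_{-t}$ be $Y(s)$ without its $t$th coordinate.

*Step 3: removing the $t$th response.* Let $P$ and $Q$ be the conditional laws of $\sqrt sf_t$ given $(X,Y_{-t},W)$ and given $(X,Y_{-t})$. Let $p=P*\varphi_1$ and $q=Q*\varphi_1$. When $Y_t(s)=y$ is also given, the two posterior means become $y+p'(y)/p(y)$ and $y+q'(y)/q(y)$. Step 2 therefore says that

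$$\mathbb E\int(p'/p-q'/q)^2p=o(1).$$

Since $\mathbb Ef_t^4\le C$, Lemma 7 of the Appendix shows that the means of $P$ and $Q$ differ by at most $C\rho+o(1)$ in mean square. By orthogonality of conditional expectations,

$$\mathbb E\operatorname{Var}(f_t\mid X,Y_{-t})\le\mathbb E\operatorname{Var}(f_t\mid X,Y_{-t},W)+C\rho+o(1). \tag{9}$$

The row $x(t)$ is independent of $\vartheta$, of $Y_{-t}$ and of the other rows. So the left side of (9) is the Bayes risk for $\vartheta$ from $n'$ observations with noise variance $1/s\ge1$. It is at least $M_{n'}(\theta)$.

To bound the right side, form the responses

$$Y_i(s)/\sqrt s-\langle x(i),\vartheta^h\rangle-V_i\quad(i\le n'+1,\ i\ne t),\qquad V_i\quad(i>n'+1).$$

They are $n$ observations of model (1) with coefficients $\vartheta^\circ$ and noise variances at most $1+3\rho$. Add independent noise to make all variances equal to $1+3\rho$, and let $\hat\vartheta^\circ$ be the resulting posterior mean. It does not use $x(t)$. Predicting $f_t$ by $\langle x(t),\vartheta^h+\hat\vartheta^\circ\rangle$ and using (8), we get

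$$\mathbb E\operatorname{Var}(f_t\mid X,Y_{-t},W)\le(1+3\rho)\mathcal R_n^*(\Theta)+\mathbb E\|\vartheta^d\|^2 .$$

As $\mathcal R_n^*(\Theta)\le L^2$, we obtain $M_{n'}(\theta)\le\mathcal R_n^*(\Theta)+C\rho+o(1)$. All the bounds are uniform, and $\rho$ is arbitrary. □

**Proof of Theorem 1.** Fix $\theta\in\Theta$. All blocks beyond a level depending on $\eta$ satisfy $|B^-|\ge(1-\eta)|B|$ and are large enough for Lemma 2. The earlier ones contribute at most $C_\eta/n$ to $r_n(\theta)$.

For finitely many of the later blocks, draw independently the vectors $\nu^B$ that Lemma 2 associates with $\sqrt n\,\theta_B/\sigma$. Place $\sigma\nu^B/\sqrt{(1+\eta)n}$ in $B^-$ if $\Theta$ is ordered, and in $B$ otherwise. Put zeros elsewhere. The resulting random sequence lies in $\Theta$.

To bound the Bayes risk on one block, reveal the other blocks, subtract their contribution and divide by $\sigma$. This leaves the model of Lemma 2 with $D_{tk}=x_k(t)/\sqrt{(1+\eta)n}$. The condition on the columns holds for $n\ge C_\eta$ by Chebyshev's inequality. Summing, and letting the number of blocks grow, gives

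$$\mathcal R_n^*(\Theta)\ge(1-C\eta)r_n(\theta)-C_\eta/n .$$

Take the supremum over $\theta$ and rescale $\eta$. □

**Proof of Theorems 2 and 3.** The candidates have norm at most $\ln n$. By Bernstein's inequality, outside an event of probability $O(n^{-2})$, each of their mean squared residuals is within $n^{-1/4}$ of $\sigma^2$ plus the loss. The loss of $\hat\theta^*$ is then at most that of $\hat\theta^{\alpha_0}$, and exceeds that of any other candidate by at most $4n^{-1/4}$. The exceptional event contributes $O(1/n)$ to the risk.

We may take $1/\alpha_1$ in Lemma 4 to be an integer, at least 4. If $r_n(\theta)\le\alpha_0^3$, use that lemma with $\alpha_0$. If $\alpha_0^3<r_n(\theta)\le\alpha_1^3$, use it with $\alpha_1$ and note that $4n^{-1/4}\le\eta\alpha_0^3$ for large $n$. Thus

$$\mathbb E\|\hat\theta^*-\theta\|^2\le(1+C\eta)r_n(\theta)+C_\eta/n\qquad\text{whenever }r_n(\theta)\le\alpha_1^3 . \tag{10}$$

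Let $\delta=\alpha_1^3/2$. If $\mathcal R_n^*(\Theta)\le\delta$, Theorem 1 gives $r_n(\Theta)\le\alpha_1^3$ for large $n$. Then (10) and Theorem 1 give (3), after rescaling $\eta$. If $\mathcal R_n^*(\Theta)>\delta$ and (b) or (c) holds, Lemmas 5 and 6 give

$$\mathcal R[\hat y^*;\Theta]\le\mathcal R_n^*(\Theta)+o(1)\le(1+\eta)\mathcal R_n^*(\Theta).$$

This proves Theorem 2.

For Theorem 3 we first show that

$$(1-C\eta)r_n(\Theta)-C_\eta/n\le\mathcal R_n^{\rm seq}(\Theta)\le(1+C\eta)r_n(\Theta)+C_\eta/n . \tag{11}$$

The lower bound is the proof of Theorem 1 with $D$ equal to $(1+\eta)^{-1/2}$ times the identity. For the upper bound, let $z$ be the observed sequence and $\mathbf Z$ an independent standard Gaussian vector. In every block apply Lemma 3 with $A=B$ and the independent vectors

$$u=\sqrt n\,z_B+\sigma(2\kappa)^{-1/2}\mathbf Z,\qquad v=\sqrt n\,z_B-\sigma(2\kappa)^{1/2}\mathbf Z .$$

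Averaging over $\mathbf Z$ removes the randomization.

By Theorem 1, (10) and (11), each form of the hypothesis implies $r_n(\Theta_n)\to0$ and $nr_n(\Theta_n)\to\infty$. The same three bounds then give the asserted equivalences.

Finally, if $\Theta$ is compact, then $r_n(\theta)\le\sum_B\min(\sigma^2m/n,\|\theta_B\|^2)\to0$ uniformly on $\Theta$. If $\theta_B\ne0$ for some $\theta\in\Theta$ and some large block $B$, Lemma 1(i) gives $\liminf nr_n(\Theta)\ge\frac14\sigma^2\ln m$. Here $m$ can be taken arbitrarily large. □

## Appendix

**Proof of Lemma 1.** Let $\xi$ be bounded and symmetric, and let $\xi'$ be an independent copy. Jensen's inequality in the denominator gives

$$\mathbb E\xi^2-\operatorname{mm}(\xi)=\int\frac{(\mathbb E\,\xi e^{\xi z-\xi^2/2})^2}{\mathbb Ee^{\xi z-\xi^2/2}}\varphi_1(z)\,dz\le e^{\mathbb E\xi^2/2}\,\mathbb E\,\xi\xi'\sinh(\xi\xi').$$

The last expectation is at most $(\mathbb E\xi^2e^{\xi^2/2})^2\le\mathbb E\xi^2\cdot\mathbb E\xi^2e^{\xi^2}$. Hence

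$$\operatorname{mm}(\xi)\ge\mathbb E\xi^2\,\big(1-e^{\mathbb E\xi^2/2}\,\mathbb E\xi^2e^{\xi^2}\big). \tag{12}$$

(i) Shrink $\mu$, if necessary, until $\|\mu\|^2=\frac12\ln m$. Apply (12) to $\xi=\pm\mu_J$ with a random sign.

(ii) Arrange $|\mu_1|\ge\dots\ge|\mu_m|$. Let $s$ be the largest $i$ with $\mu_i^2\ge\frac1{10}\ln(em/i)$, or $s=0$ if there is none. Put $\nu_i^2=\frac1{10}\ln(em/s)$ for $i\le s$, and $\nu_i=\mu_i$ otherwise. Then $|\nu_i|\le|\mu_i|$ and $\nu_i^2\le\frac1{10}\ln(em/i)$ for all $i$. So for $\xi=\pm\nu_J$, the variable $10\xi^2-1$ is stochastically smaller than a standard exponential. The subtracted term in (12) is at most

$$0.1\,e^{0.2}(0.9^{-1}+0.9^{-2})<1/2 .$$

Therefore $\|\nu\|^2\le2b(\mu)$.

(iii) Soft thresholding at $\sqrt{2\ln m}$ has risk at most $1/m+\min(a^2,1+2\ln m)$ at the mean $a$ (Donoho and Johnstone 1994a). Hence $b(\mu)\le1+\{1+1/(2\ln m)\}H(\mu)$, which suffices if $H(\mu)\ge2\ln m$. Otherwise $H(\mu)=\|\mu\|^2\ge b(\mu)$. □

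**Proof of Lemma 2.** Given $D$ with $\|D_k\|\le1$, we can write

$$\mathbf Z=D_kZ+\mathbf Z',\qquad Z\sim\mathcal N(0,1)\text{ independent of }\mathbf Z'. \tag{13}$$

*Case 1: $b(\mu)\ge\ln^5m$.* Arrange $|\mu_1|\ge\dots\ge|\mu_m|$, and choose an admissible pair $(\xi,J)$ with $m\operatorname{mm}(\xi)\ge(1-\eta)b(\mu)$. Draw independent copies $(\xi_k,J_k)$, $k\le m'$. With $q=\lceil\ln^2m\rceil$, let

$$\Omega=\{\#\{k:J_k\le i\}\le i\text{ for all }i>q\},\qquad \xi'_k=\xi_k\mathbf 1\{J_k>q\},\qquad \nu=\xi'\mathbf 1_\Omega .$$

Chernoff's bound gives $\mathbb P(\Omega^c)\le me^{-\eta^2q/2}\le1/m$. On $\Omega$, the $i$th smallest of the $J_k$ exceeding $q$ is at least $i$. So $\nu$ is dominated by $\mu$ as required.

Fix $D$ and $k$ with $\|D_k\|\le1$. On $\Omega\cap\{J_k>q\}$ we have $\nu_k=\xi_k$, and $Y$ coincides with

$$\tilde Y=D_k(\xi_k+Z)+\sum_{l\ne k}D_l\xi'_l+\mathbf Z'.$$

Let $h$ be the projection of $\hat\nu_k(\tilde Y,D)$ onto the interval with center $\xi_k+Z$ and radius $\ln m$. This is a randomized estimator of $\xi_k$ from $\xi_k+Z$. If $|Z|\le\ln m$, the projection does not increase the error, and the error is at most $2\ln m$. Otherwise the error is at most $2|Z|$. Hence

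$$\operatorname{mm}(\xi)\le\mathbb E[(\hat\nu_k-\nu_k)^2\mid D]+\frac{4(q+1)\ln^2m}m+4\,\mathbb EZ^2\mathbf 1\{|Z|>\ln m\}.$$

Average over $D$ and sum over $k$. The error terms total $O(\ln^4m)$, which is at most $\eta b(\mu)$.

*Case 2: $b(\mu)<\ln^5m$.* By Lemma 1(iii) we can shrink $\mu$ to a vector $\mu'$ with $(1-\eta)b(\mu)\le H(\mu')\le\ln^5m$. At most $\eta^{-1}\ln^5m$ entries have $\mu_k'^2>\eta$. Give each of them its own group of $M=\lceil m^{1-\eta/4}\rceil$ coordinates. In this group, one uniformly chosen coordinate takes the value $a$, where $a^2=\min\{\mu_k'^2,2(1-\eta)\ln m\}$, and the others vanish.

Among the remaining entries keep the $\lfloor(1-2\eta)m\rfloor$ largest, each on its own coordinate and with a random sign. They carry at least a fraction $1-3\eta$ of the squared norm of the remaining entries. At most $m'$ coordinates are used. All choices are independent, so each piece may be studied with the others revealed.

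By (12) and (13), a signed coordinate with $\|D_k\|\le1$ has Bayes risk at least $1-2\eta$ times its square.

For a group, fix $D$. Let $P_i$ be the law of the data when the value $a$ is at position $i$, and let $\Lambda_i$ be its likelihood ratio with respect to pure noise. Put $R=m^{1-\eta/2}$ and $w_i=\min(\Lambda_i,R)$. For every vector $h$, with $e_i$ the coordinate vectors,

$$\sum_i\Lambda_i\|h-ae_i\|^2\ge a^2\Big(\sum_iw_i-\frac{\sum_iw_i^2}{\sum_iw_i}\Big)\ge a^2\Big(\sum_iw_i-R\Big).$$

So the Bayes risk is at least $a^2\{M^{-1}\sum_iP_i(\Lambda_i\le R)-R/M\}$. If $\|D_i\|\le1$, then under $P_i$ we have $\ln\Lambda_i\le(1-\eta)\ln m+\sqrt{2\ln m}\,|Z|$ with $Z$ standard normal. Thus $P_i(\Lambda_i\le R)\to1$ uniformly. After averaging over $D$, the risk of the group is at least $(1-C\eta)a^2$. The pieces add up to at least $(1-C\eta)H(\mu')$. □

**Proof of Lemma 3.**

*Step 1: comparison with step functions.* For a function $g$ that is constant on the $2\kappa^7$ intervals, let $\mu^g$ be defined by (2) with $g(u_k)$ in the last line. For a cell $\Gamma$ put

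$$c_\Gamma=|\Gamma|^{-1/2}\sum_{k\in\Gamma}\mu_k,\qquad \chi_\Gamma=|\Gamma|^{-1/2}\sum_{k\in\Gamma}(v_k-\mu_k),$$

and let $\hat c_\Gamma$ be $c_\Gamma+\chi_\Gamma$ soft thresholded at $\kappa$. With $U=\min_g\|\mu^g-\mu\|^2$, orthogonality gives

$$\|\hat\mu-\mu\|^2=U+\sum_\Gamma(\hat c_\Gamma-c_\Gamma)^2,\qquad \|\mu^0-\mu\|^2=U+\sum_\Gamma c_\Gamma^2 .$$

Moreover,

$$(\hat c_\Gamma-c_\Gamma)^2\le\min(c_\Gamma^2,4\kappa^2)+4\chi_\Gamma^2\mathbf 1\{|\chi_\Gamma|>\kappa\}.$$

Given $(u,A)$, the last term has mean at most $C\kappa^{-20}$ by (5). Therefore

$$\mathbb E\|\hat\mu-\mu\|^2\le\min\Big\{\mathbb E\|\mu^0-\mu\|^2,\ \inf_g\mathbb E\|\mu^g-\mu\|^2+8\kappa^9\Big\}+C\kappa^{-13}. \tag{14}$$

*Step 2: small blocks and weak signals.* For $k\in A$ we have $|\mu_k^0-\mu_k|\le\lambda+|u_k-\mu_k|$. So $\mathbb E\|\mu^0-\mu\|^2\le Cm\lambda^2+p\|\mu\|^2$, which settles the case $\kappa\le C_\eta$. From now on $\kappa$ is large.

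If $\|\mu\|^2\le\frac12\sigma^2\ln m$, then all $|\mu_k|\le\lambda/2$, and (4) gives

$$\mathbb E\|\mu^0-\mu\|^2\le\|\mu\|^2+Cme^{-c\kappa^{12}}.$$

Lemma 1(i) completes this case. Otherwise that lemma gives $b(\mu/\sigma)\ge c\kappa^{10}$, so terms of order $\kappa^9$ are absorbed by $\eta\sigma^2b(\mu/\sigma)$. It remains to bound the infimum in (14).

*Step 3: reduction to Gaussian noise.* Let $h$ be a locally bounded function equal to the identity outside $[-\lambda,\lambda)$, and let $g$ be its average on each interval. Put $s^2=\sigma^2/(1-2\eta)$. For $|z'-z|\le1/\kappa$ we have $z'^2\ge z^2-(z^2+1)/\kappa$. So the density bound in (4), evaluated at $z'$, is at most $(1+C\eta)\varphi_s(z)$. Jensen's inequality on each interval now yields

$$\mathbb E\|\mu^g-\mu\|^2\le(1+C\eta)\sum_k\mathbb E\{h(\mu_k+sZ)-\mu_k\}^2+p\|\mu\|^2 . \tag{15}$$

*Step 4: choice of $h$.* Let $T=\kappa^{11/2}$ and $q=\#\{k:|\mu_k|>\lambda/4\}$. Since $\lambda/T\to\infty$, some interval $(a-T,a+T]\subset(\lambda/4,\lambda/2]$ contains at most $\eta q$ of the $|\mu_k|$. Let $S=\{k:|\mu_k|\le a+T\}$. Let $h_*$ minimize

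$$\sum_{k\in S}\mathbb E\{h_*(\mu_k+sZ)-\mu_k\}^2,$$

and call the minimum $V$. We can take $h_*$ to be a posterior mean, or zero if $S$ is empty, so that $|h_*|\le a+T$. Set $h=h_*$ on $[-a,a]$ and $h(z)=z$ elsewhere.

Suppose $|sZ|\le T$. Then coordinates with $|\mu_k|\le a-T$ use $h_*$, and those outside $S$ use the identity. For the others, the squared error is at most the sum of the squared errors of these two rules. If $|sZ|>T$, the error is at most $\lambda+|sZ|$. The sum in (15) is therefore at most

$$V+s^2(|S^c|+\eta q)+Cm\lambda^2e^{-c\kappa^{11}}. \tag{16}$$

By the van Trees inequality, a variable $\zeta$ with the squared cosine density on $[-R,R]$ has $\operatorname{mm}(\zeta)\ge(1+\pi^2/R^2)^{-1}$. For $R=\lambda/(4s)$ this is at least $1-\eta$. In the definition of $b(\mu/s)$ take $\xi=\mu_J/s$ if $J\in S$, and $\xi=\zeta$ otherwise. This gives

$$b(\mu/s)\ge V/s^2+(1-\eta)|S^c| .$$

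Using $\zeta$ whenever $|\mu_J|>\lambda/4$ gives likewise $b(\mu/s)\ge(1-\eta)q$. Since $b(\mu/s)\le b(\mu/\sigma)$, the quantity (16) is at most $(1+C\eta)\sigma^2b(\mu/\sigma)+1$. □

**Lemma 7.** *For every $\rho>0$ there is $C_\rho$ with the following property. If $P,Q$ are laws on $\mathbb R$ with finite fourth moments and means $m_P,m_Q$, and $p=P*\varphi_1$, $q=Q*\varphi_1$, then*

$$(m_P-m_Q)^2\le\rho\Big(1+\int z^4\,d(P+Q)\Big)+C_\rho\int(p'/p-q'/q)^2p .$$

**Proof.** Suppose the inequality fails for a pair $(P_i,Q_i)$ with constant $i$, for every $i$. Let $A_i=\int z^4d(P_i+Q_i)$. The left side is at most $4\sqrt{A_i}$, so the $A_i$ are bounded and the last integrals tend to zero. Along a subsequence, $P_i$ and $Q_i$ converge weakly to laws $P,Q$ whose means differ by at least $\sqrt\rho$. The smoothed densities and their derivatives converge pointwise. Fatou's lemma gives $(\ln p)'=(\ln q)'$, so $p=q$ and the means coincide. This is a contradiction. □
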